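\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\uu}{{\bf u}}
\newcommand{\T}{{\rm T}}
\newcommand{\F}{{\rm F}}
\newcommand{\fl}{{\rm fl}}

\title{Sharp error bounds for efficient implementations of the modified
Gram-Schmidt orthogonalization with a non-standard inner product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The modified Gram-Schmidt (MGS) orthogonalization of an $m\times n$ matrix $Z$
with respect to a symmetric positive definite matrix $A$ can be carried out with
$n$ multiplications by $A$. For their implementation MGS-HA, Imakura and Yamamoto
bounded the loss of $A$-orthogonality by $\uu\kappa(A)\kappa(A^{1/2}Z)$ and
conjectured the bound $\uu(\kappa(A)+\kappa(A^{1/2}Z))$. Here $\uu$ is the unit
roundoff, and factors depending only on $m$ and $n$ are omitted. We prove the bound
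$\uu(\kappa(A)+\kappa(A)^{1/2}\kappa(A^{1/2}Z))$, provided that this quantity is
small. Explicit floating-point examples show that both terms are necessary, so the
conjecture is false. For their second implementation, MGS-HP, we prove the bound
$\uu\kappa(A)\kappa(A^{1/2}Z)$, again when it is small, and we show that this order
is attained by MGS-HP and by the naive implementation.
\end{abstract}

\section{Introduction}
Let $A\in\mathbb R^{m\times m}$ be symmetric positive definite (spd) and let
$Z\in\mathbb R^{m\times n}$ have full column rank. This paper concerns the accuracy
with which the factorization
\begin{equation}\label{eq:qr}
 Z=QR,\qquad Q^\T AQ=I_n,\qquad R\ \text{upper triangular},
\end{equation}
is computed in floating-point arithmetic. The factorization is needed in weighted
least squares and in subspace methods for generalized eigenvalue problems.

Several algorithms for \eqref{eq:qr} have been analyzed. Rozlo\v zn\'ik, T\r uma,
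Smoktunowicz and Kopal \cite{RTSK} treated the Gram-Schmidt family. Lowery and
Langou \cite{LL} treated Cholesky QR and methods that factor $A$. Shifted Cholesky
QR is studied in \cite{Fukaya} and Householder-type methods in \cite{Shao}.
Reorthogonalization, or a preliminary Euclidean QR factorization, reduces the loss
of $A$-orthogonality to the order $\uu\kappa(A)$ under suitable assumptions
\cite{RTSK,LL}, at the price of additional passes over the data.

Our subject is the one-pass modified Gram-Schmidt (MGS) orthogonalization. Its naive
implementation, MGS-naive, uses $2n$ matrix-vector multiplications (MV) with $A$.
Imakura and Yamamoto \cite{IY} gave two implementations with $n$ MV, called MGS-HA
and MGS-HP; they note that a row-oriented form of the latter appears in
\cite{Dubrulle}. They proved that MGS-HA satisfies the bound known for MGS-naive
\cite[Theorem 3.2]{RTSK}, namely
\begin{equation}\label{eq:old}
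 \|\widehat Q^\T A\widehat Q-I_n\|\le
 \mathcal O(m^{3/2}n)\,\uu\,\kappa(A)\,\kappa(A^{1/2}Z)
\end{equation}
when the right-hand side is small. (The factor $n$ is not displayed in \cite{IY};
see \cite[Theorem 6.3]{LL}.) In their experiments MGS-HA was often much more
accurate, and they conjectured \cite[Conjecture 1]{IY} that
\begin{equation}\label{eq:conj}
 \|\widehat Q^\T A\widehat Q-I_n\|\le
 \mathcal O(m^{3/2})\,\uu\,\bigl(\kappa(A)+\kappa(A^{1/2}Z)\bigr)
\end{equation}
when the right-hand side is small. They also left open the analysis of MGS-HP. We
know of no later progress on either question.

We answer both. The main result is that MGS-HA satisfies
\begin{equation}\label{eq:new}
 \|\widehat Q^\T A\widehat Q-I_n\|\le
 \mathcal O(m^{3/2}n^{1/2})\,\uu\,
 \bigl(\kappa(A)+\kappa(A)^{1/2}\kappa(A^{1/2}Z)\bigr)
\end{equation}
whenever the right-hand side is below an absolute constant. This improves both the
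conclusion and the hypothesis of \eqref{eq:old} by a factor of order at least
$\min\{\kappa(A)^{1/2},\kappa(A^{1/2}Z)\}$. For MGS-HP we prove \eqref{eq:old},
when its right-hand side is small. For fixed $n\ge3$ and $m\ge n+3$, we show that
the dependence on the two condition numbers is optimal in \eqref{eq:new} for MGS-HA,
and in \eqref{eq:old} for MGS-HP and MGS-naive. In particular, \eqref{eq:conj} is
false. We also give a refined bound that accounts for the observations behind
\eqref{eq:conj}, and a two-precision form of MGS-HA that has the conjectured
dependence on the condition numbers.

Section~\ref{sec:impl} recalls the implementations. Upper bounds are derived in
Section~\ref{sec:error} and matching examples in Section~\ref{sec:ex}.
Section~\ref{sec:concl} contains concluding remarks.

We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_\F$ for the Frobenius norm, and
$\kappa(\cdot)$ for the ratio of the extreme singular values. The $A$-norm and its
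dual are $\|x\|_A=\|A^{1/2}x\|$ and $\|x\|_*=\|A^{-1/2}x\|$. Absolute values and
inequalities between vectors are entrywise, and $e_k$ is the $k$th coordinate
vector. From now on hats are dropped: $Q$, $R$ and all intermediate quantities are
the \emph{computed} ones. Constants in $\mathcal O(\cdot)$ are absolute, and
constants in $\lesssim$ depend only on $m$ and $n$.

\section{Implementations of MGS}\label{sec:impl}
\subsection{MGS-naive, MGS-HA and MGS-HP}
Let $z_j^{(0)}=z_j$ be the $j$th column of $Z$. For $j=1,\dots,n$, all three
implementations perform the projections
\begin{equation}\label{eq:proj}
 r_{ij}=p_i^\T z_j^{(i-1)},\qquad z_j^{(i)}=z_j^{(i-1)}-r_{ij}q_i
 \qquad(i=1,\dots,j-1).
\end{equation}
They then put $w_j=z_j^{(j-1)}$, form an approximation $x_j$ of $Aw_j$, and set
\begin{equation}\label{eq:norm}
 r_{jj}=\sqrt{w_j^\T x_j},\qquad q_j=w_j/r_{jj}.
\end{equation}
They differ in the computation of $x_j$ and $p_j$:
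\begin{center}
\begin{tabular}{llll}
 & $x_j$ & $p_j$ & cost\\ \hline
 MGS-naive & $Aw_j$ & $Aq_j$ & $2n$ MV $+\,2mn^2$ flops\\
 MGS-HA & $Aw_j$ & $x_j/r_{jj}$ & $n$ MV $+\,2mn^2$ flops\\
 MGS-HP & $x_j^{(0)}-\sum_{i<j}r_{ij}p_i$ & $x_j/r_{jj}$ & $n$ MV $+\,3mn^2$ flops
\end{tabular}
\end{center}
In MGS-HP, the vectors $x_j^{(0)}=Az_j$ are computed in advance. A \emph{breakdown}
occurs if the computed value of $w_j^\T x_j$ is not positive. The row-oriented
MGS-HA performs the same operations in a different order, so our results apply to it
as well.

\subsection{The advantage of reusing $x_j$}
Step \eqref{eq:proj} applies the matrix $I-q_ip_i^\T$. In MGS-HA, the same vector
$x_i$ defines both $r_{ii}$ and $p_i$. Hence $p_i^\T q_i=1$ up to the errors of the
vector operations, even if $x_i$ is inaccurate. An error in the MV only turns an
$A$-orthogonal projector into a slightly oblique one, which still annihilates $q_i$.
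In MGS-naive the two MV have different errors, and this property is lost.

We therefore estimate the upper triangular part of $P^\T Q$, where
$P=[p_1,\dots,p_n]$, and pass to $Q^\T AQ$ only at the end. In this way the MV errors
are not multiplied by $R^{-1}$. The triangular identity that we use for $P^\T Q$ is
an adaptation of Bj\"orck's argument \cite{Bjorck}. That argument is applied directly
to the Gram matrix of $Q$ in \cite{RTSK,IY} and, for inexact inner products, in
\cite{Gratton}.

\section{Analysis of error bounds}\label{sec:error}
We use the standard model \cite[Chapters 2 and 3]{Higham}, without overflow or
underflow. Every arithmetic operation and square root has a relative error of at
most $\uu$, measured against either the exact or the computed result. Let
$\gamma_k=k\uu/(1-k\uu)$, and assume $(m+4)\uu<1$. A product of at most $k$ factors
$(1+\delta)^{\pm1}$ with $|\delta|\le\uu$ differs from 1 by at most $\gamma_k$. In
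particular, $|\fl(x^\T y)-x^\T y|\le\gamma_m|x|^\T|y|$ for any order of summation.

The MV is treated as a black box with its own accuracy, in the spirit of
\cite{Shao}. We assume that
\begin{equation}\label{eq:mv}
 \|\fl(Aw)-Aw\|_*\le\eta\|w\|_A .
\end{equation}
The \emph{ordinary} MV has an error of at most $\gamma_m|A||w|$, and
$\|\,|A|\,\|\le\sqrt m\|A\|$. For this MV we can therefore take
\begin{equation}\label{eq:eta}
 \eta=\sqrt m\,\gamma_m\,\kappa(A).
\end{equation}

The effect of entrywise errors is measured by
\[
 \mu=\max\{\|A^{1/2}SA^{-1/2}\|:\ S\text{ diagonal},\ \|S\|\le1\},
 \qquad 1\le\mu\le\kappa(A)^{1/2}.
\]
If $|y|\le|x|$, then $y=Sx$ for such an $S$. Likewise, for any $x$ and $y$ we have
$|x|^\T|y|=x^\T Sy$ for such an $S$. Hence
\begin{equation}\label{eq:mu}
\begin{gathered}
 |y|\le|x|\ \Longrightarrow\ \|y\|_A\le\mu\|x\|_A,\quad\|y\|_*\le\mu\|x\|_*,\\
 |x|^\T|y|\le\mu\|x\|_*\|y\|_A .
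\end{gathered}
\end{equation}
If $|y|\le\sum_k|x_k|$, we split $y=\sum_ky_k$ with $|y_k|\le|x_k|$ and apply
\eqref{eq:mu} to each term. Finally, put
\[
 \varepsilon=\gamma_{m+4}\,\mu,\quad \nu_j=\|z_j\|_A,\quad
 N={\rm diag}(\nu_1,\dots,\nu_n),\quad \tau=1/\sigma_{\min}(A^{1/2}ZN^{-1}).
\]
Then $\uu\mu\le\varepsilon/5$, $n\uu\mu\le\varepsilon$ and
$1\le\tau\le\kappa(A^{1/2}Z)$. Deleting columns of $Z$ does not increase $\tau$.

Our hypothesis for MGS-HA is
\begin{equation}\label{eq:H}
 \sqrt n\,\eta+n\varepsilon\tau\le 1/100 .
\end{equation}
With $\beta=\eta+\varepsilon$, it gives $\sqrt n\beta\le0.01$ and
$n\varepsilon\le0.01$.

\subsection{Upper bound of representation error}
We begin with the normalization step.

\begin{lemma}\label{lem:norm}
Assume \eqref{eq:H}. Let $w\ne0$ and $\|x-Aw\|_*\le\eta\|w\|_A$. Then
$\fl(w^\T x)>0$, and the computed $r=\sqrt{w^\T x}$, $q=w/r$ and $p=x/r$ satisfy
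\begin{gather}
 \|p-Aq\|_*\le\beta\|q\|_A,\qquad\|q\|_A\le1.02,\qquad\|p\|_*\le1.03,
 \label{eq:n1}\\
 |p^\T q-1|\le\gamma_{m+4}|p|^\T|q|\le1.1\varepsilon,\label{eq:n2}\\
 \|(I-qp^\T)z\|_A\le(1+\beta^2+1.2\varepsilon)\|z\|_A\quad\text{for all }z.
 \label{eq:n3}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{eq:mu}, $\fl(w^\T x)\ge(1-\eta-\varepsilon(1+\eta))\|w\|_A^2>0$. We have
$rq=w+\Delta w$ and $rp=x+\Delta x$, with $|\Delta w|\le\uu|w|$ and
$|\Delta x|\le\uu|x|$. Thus
\[
 r\|p-Aq\|_*\le\bigl(\eta+\uu\mu(2+\eta)\bigr)\|w\|_A,\qquad
 r\|q\|_A\ge(1-\uu\mu)\|w\|_A .
\]
Since $\uu\mu(2+2\eta+\varepsilon)\le\varepsilon$, the first inequality of
\eqref{eq:n1} follows.

Next, $r^2$ is the sum of the products of corresponding entries of $w$ and $x$, each
multiplied by at most $m+2$ rounding factors. Divide by $r^2$ and account for the two
divisions that give $q$ and $p$. This expresses 1 as the sum of the products of
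corresponding entries of $p$ and $q$, each multiplied by at most $m+4$ rounding
factors. Hence
\[
 |p^\T q-1|\le\gamma_{m+4}|p|^\T|q|\le\varepsilon\|p\|_*\|q\|_A
 \le\varepsilon(1+\beta)\|q\|_A^2 .
\]
It follows that
$|\,\|q\|_A^2-1|\le(\beta+\varepsilon(1+\beta))\|q\|_A^2\le0.0201\|q\|_A^2$, so
$\|q\|_A\le1.011$. This gives the rest of \eqref{eq:n1} and \eqref{eq:n2}.

For \eqref{eq:n3}, put $\tilde q=A^{1/2}q$ and $\tilde p=A^{-1/2}p$. Since
$\|\tilde p-\tilde q\|\le\beta\|\tilde q\|$, their angle $\vartheta$ is acute and
$\sin\vartheta\le\beta$. The rank-one projector
$\Pi=\tilde q\tilde p^\T/(p^\T q)$ satisfies $\|I-\Pi\|\le\|\Pi\|=1/\cos\vartheta$.
From $I-\tilde q\tilde p^\T=(I-\Pi)+(1-p^\T q)\Pi$ we obtain
\[
 \|I-\tilde q\tilde p^\T\|\le\frac{1+1.1\varepsilon}{\sqrt{1-\beta^2}}
 \le1+\beta^2+1.2\varepsilon.\qedhere
\]
\end{proof}

Define the local errors $\Delta r_{ij}$ and $d_{ij}$ by
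\begin{equation}\label{eq:local}
\begin{aligned}
 r_{ij}&=p_i^\T z_j^{(i-1)}+\Delta r_{ij},&
 |\Delta r_{ij}|&\le\gamma_m|p_i|^\T|z_j^{(i-1)}|,\\
 z_j^{(i)}&=z_j^{(i-1)}-r_{ij}q_i+d_{ij},&
 |d_{ij}|&\le\uu\bigl(|r_{ij}||q_i|+|z_j^{(i)}|\bigr)
\end{aligned}
\end{equation}
for $i<j$, and by $d_{jj}=r_{jj}q_j-w_j$, so that $|d_{jj}|\le\uu|w_j|$. Summation
gives
\begin{equation}\label{eq:tail}
 z_j^{(i)}=\sum_{k=i+1}^{j}(r_{kj}q_k-d_{kj})\qquad(0\le i<j).
\end{equation}
In particular, $QR=Z+\Delta Z$, where $\Delta Z$ has the columns
$\Delta z_j=\sum_{k\le j}d_{kj}$. A subscript $j$ on a matrix will denote its first
$j$ columns, or its leading $j\times j$ block in the case of $R$ and $N$.

\begin{lemma}\label{lem:proj}
Assume \eqref{eq:H}. Suppose that the first $j-1$ columns have been completed, with
$w_k\ne0$, $\|x_k-Aw_k\|_*\le\eta\|w_k\|_A$ and $p_k=\fl(x_k/r_{kk})$ for $k<j$.
Then $w_j\ne0$, $\|w_j\|_A\le1.04\nu_j$, and
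\begin{equation}\label{eq:p1}
 |r_{ij}|\le1.1\nu_j,\qquad|\Delta r_{ij}|\le1.1\varepsilon\nu_j,\qquad
 \|d_{ij}\|_A\le2.2\uu\mu\nu_j\qquad(i<j).
\end{equation}
Moreover, for any $r_{jj}>0$ and $q_j$ such that $|d_{jj}|\le\uu|w_j|$,
\begin{gather}
 \|\Delta z_j\|_A\le\sum_{k\le j}\|d_{kj}\|_A\le2.2n\uu\mu\nu_j
 \le2.2\varepsilon\nu_j,\label{eq:p2}\\
 \|N_jR_j^{-1}y\|\le1.04\,\tau\,\|Q_jy\|_A\quad\text{for all }y\in\mathbb R^j.
 \label{eq:p3}
\end{gather}
\end{lemma}

\begin{proof}
Write $z=z_j^{(i-1)}$ and $z'=z_j^{(i)}$. By \eqref{eq:mu}, \eqref{eq:n1} and
\eqref{eq:local},
\[
 |\Delta r_{ij}|\le1.03\varepsilon\|z\|_A,\quad|r_{ij}|\le1.05\|z\|_A,\quad
 \|d_{ij}\|_A\le\uu\mu(1.1\|z\|_A+\|z'\|_A).
\]
Since $z'=(I-q_ip_i^\T)z-\Delta r_{ij}q_i+d_{ij}$, inequality \eqref{eq:n3} yields
\[
 (1-0.2\varepsilon)\|z'\|_A\le
 (1+\beta^2+1.2\varepsilon+1.06\varepsilon+0.22\varepsilon)\|z\|_A .
\]
Thus $\|z'\|_A\le(1+\beta^2+3\varepsilon)\|z\|_A$. For all $i<j$ it follows that
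\[
 \|z_j^{(i)}\|_A\le\exp(n\beta^2+3n\varepsilon)\,\nu_j\le1.04\nu_j .
\]
This proves \eqref{eq:p1} and \eqref{eq:p2}.

The same estimates hold for the earlier columns. Therefore
$\|A^{1/2}\Delta Z_jN_j^{-1}\|\le2.2\sqrt n\varepsilon\le0.022/\tau$, and
\begin{equation}\label{eq:smin}
 \sigma_{\min}\bigl(A^{1/2}(Z_j+\Delta Z_j)N_j^{-1}\bigr)\ge0.97/\tau .
\end{equation}
If $w_j=0$, we may use \eqref{eq:smin} with $d_{jj}=0$. But then all $j$ columns of
$Z_j+\Delta Z_j$ lie in the span of $q_1,\dots,q_{j-1}$, which is a contradiction.
Finally, \eqref{eq:p3} follows from \eqref{eq:smin} and
$Q_j=(Z_j+\Delta Z_j)N_j^{-1}\cdot N_jR_j^{-1}$.
\end{proof}

\subsection{Upper bound of loss of $A$-orthogonality}
\begin{theorem}\label{thm:main}
Under \eqref{eq:mv} and \eqref{eq:H}, MGS-HA does not break down, and
\begin{gather}
 \|(Z-QR)e_j\|_A\le2.2\,n\uu\mu\,\|z_j\|_A\qquad(j=1,\dots,n),\notag\\
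 \|Q^\T AQ-I_n\|_\F\le2\sqrt n\,\eta+8n\varepsilon\tau .\label{eq:main}
\end{gather}
The same holds if the vectors $x_j$ are produced in any other way, as long as
$\|x_j-Aw_j\|_*\le\eta\|w_j\|_A$ for all $j$.
\end{theorem}

\begin{proof}
Applying Lemmas~\ref{lem:proj} and \ref{lem:norm} alternately shows that there is no
breakdown. The representation error is bounded in \eqref{eq:p2}. Put
\[
 L=\|Q^\T AQ-I_n\|_\F,\qquad s=(1+L)^{1/2}\ge\|A^{1/2}Q\|,
\]
and let $U$ be the strictly upper triangular part of $P^\T Q$. For $i<j$,
\eqref{eq:local} gives
\[
 p_i^\T z_j^{(i)}=-\Delta r_{ij}+r_{ij}(1-p_i^\T q_i)+p_i^\T d_{ij}.
\]
Multiplying \eqref{eq:tail} by $p_i^\T$, we obtain
\begin{equation}\label{eq:UR}
 (UR)_{ij}=-\Delta r_{ij}+r_{ij}(1-p_i^\T q_i)+p_i^\T\sum_{k=i}^{j}d_{kj}.
\end{equation}
By \eqref{eq:n1}, \eqref{eq:n2}, \eqref{eq:p1} and \eqref{eq:p2},
\[
 |(UR)_{ij}|\le(1.1+1.21+1.03\cdot2.2)\varepsilon\nu_j\le4.6\varepsilon\nu_j .
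\]
Note that $\eta$ does not appear in this estimate. The matrix $UR$ is strictly upper
triangular, so it has fewer than $n^2/2$ nonzero entries. With \eqref{eq:p3} we get
\[
 \sqrt2\,\|U\|_\F\le\sqrt2\,\|URN^{-1}\|_\F\|NR^{-1}\|\le4.8\,n\varepsilon\tau s .
\]

Now let $G=P-AQ$. Then $Q^\T AQ-I_n=(P^\T Q-I_n)-G^\T Q$. The left-hand side is
symmetric and hence determined by its upper triangular part. Therefore
\begin{equation}\label{eq:split}
 L\le\sqrt2\,\|U\|_\F+\sqrt n\max_j|p_j^\T q_j-1|+\sqrt2\,\|G^\T Q\|_\F .
\end{equation}
By \eqref{eq:n1}, $\|G^\T Q\|_\F\le\|A^{-1/2}G\|_\F\,s\le1.02\sqrt n\beta s$. Using
$s\ge1$ and $\tau\ge1$, we conclude that
\[
 L\le s\,(1.45\sqrt n\,\eta+7.4\,n\varepsilon\tau)\le0.074\,s .
\]
Hence $s^2\le1+0.074s$, which gives $s\le1.04$ and \eqref{eq:main}.
\end{proof}

Under the hypotheses of Theorem~\ref{thm:main} we have $L\le0.08$. For later use we
record that
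\begin{equation}\label{eq:aux}
 0.959\le\sigma_{\min}(A^{1/2}Q),\qquad\|A^{1/2}Q\|\le1.04,\qquad
 \|NR^{-1}\|\le1.1\tau .
\end{equation}
Substituting \eqref{eq:eta} and the bounds for $\mu$ and $\tau$ gives the following.

\begin{corollary}\label{cor:ord}
Let MGS-HA use the ordinary MV, and suppose that
\[
 \sqrt{mn}\,\gamma_m\kappa(A)+n\gamma_{m+4}\kappa(A)^{1/2}\kappa(A^{1/2}Z)\le1/100 .
\]
Then there is no breakdown, and
\[
 \|Q^\T AQ-I_n\|_\F\le2\sqrt{mn}\,\gamma_m\,\kappa(A)
 +8n\gamma_{m+4}\,\kappa(A)^{1/2}\kappa(A^{1/2}Z).
\]
\end{corollary}

Since $n\le m$, this proves \eqref{eq:new}. Because
$\kappa(A^{1/2}Z)\le\kappa(A)^{1/2}\kappa(Z)$, the bound is also
$\mathcal O(m^{3/2}n^{1/2})\uu\kappa(A)\kappa(Z)$. For $Z=I_m$, the case arising in
approximate inverse preconditioning \cite{RTSK}, the order $\uu\kappa(A)^{3/2}$ given
by \eqref{eq:old} thus drops to $\uu\kappa(A)$.

Theorem~\ref{thm:main} separates the precision of the MV from that of the vector
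operations. This leads to an $n$-MV implementation with the conjectured behavior.

\begin{corollary}\label{cor:mixed}
Let MGS-HA use the ordinary MV with unit roundoff $\uu_0$, its argument being first
rounded to that precision. Let all other operations have unit roundoff
$\uu\le\uu_0^{3/2}$. If $m^{3/2}n^{1/2}\uu_0(\kappa(A)+\kappa(A^{1/2}Z))$ is below a
sufficiently small absolute constant, then there is no breakdown and
\[
 \|Q^\T AQ-I_n\|_\F\le
 \mathcal O(m^{3/2}n^{1/2})\,\uu_0\bigl(\kappa(A)+\kappa(A^{1/2}Z)\bigr).
\]
This remains true after $Q$ is rounded to precision $\uu_0$.
\end{corollary}

\begin{proof}
The MV error is at most $\mathcal O(m)\uu_0|A||w|$, so we can take
$\eta=\mathcal O(m^{3/2})\uu_0\kappa(A)$. Since $\uu_0\kappa(A)\le1$, we have
$\uu\mu\le\uu_0$ and $n\varepsilon\tau=\mathcal O(mn)\uu_0\kappa(A^{1/2}Z)$. Now
apply Theorem~\ref{thm:main}. By \eqref{eq:mu}, the final rounding changes $A^{1/2}Q$
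by at most $1.02\sqrt n\,\uu_0\kappa(A)^{1/2}$ in the Frobenius norm, which is
absorbed in the bound.
\end{proof}

\subsection{Dependence on the range of $Z$}
Let $Q_\star$ be the exact factor in \eqref{eq:qr}, and define
\[
 \chi=\|A\|\|Q_\star\|^2,\qquad\omega=\|AQ_\star\|\|Q_\star\| .
\]
These numbers depend only on $A$ and the range of $Z$, and
$1\le\omega\le\chi^{1/2}\le\kappa(A)^{1/2}$. The first is the quantity that governs
the most stable algorithms in \cite{RTSK,LL}.

\begin{theorem}\label{thm:range}
Let MGS-HA use the ordinary MV, and assume \eqref{eq:H} with $\eta$ as in
\eqref{eq:eta}. Then
\begin{align}
 \|Q^\T AQ-I_n\|&\lesssim\uu\bigl(\|A\|\|Q\|^2+\|P\|\|Q\|\tau\bigr),
 \label{eq:post}\\
 \|Q^\T AQ-I_n\|&\lesssim\uu\bigl(\chi+\omega\tau+\uu\chi\tau^2\bigr).
 \label{eq:prior}
\end{align}
\end{theorem}

\begin{proof}
By \eqref{eq:p2} and \eqref{eq:aux}, $\|Re_j\|\le1.07\nu_j$. Let
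$M_j=\max_{0\le i<j}\|z_j^{(i)}\|$. Then
$\|d_{kj}\|\le\uu(1.07\|Q\|\nu_j+M_j)$ for $k\le j$, and \eqref{eq:tail} gives
\[
 M_j\le1.07\|Q\|\nu_j+n\uu\,(1.07\|Q\|\nu_j+M_j).
\]
Hence $M_j\le1.1\|Q\|\nu_j$ and $\|d_{kj}\|\le2.2\uu\|Q\|\nu_j$. We now estimate
\eqref{eq:local}, \eqref{eq:n2} and \eqref{eq:UR} in the 2-norm, and find
\[
 |p_j^\T q_j-1|\lesssim\uu\|P\|\|Q\|,\qquad
 |(UR)_{ij}|\lesssim\uu\|P\|\|Q\|\nu_j .
\]
The errors of the MV and of the two divisions give
$r_{jj}\|p_j-Aq_j\|\lesssim\uu\|A\|\|w_j\|$, so $\|G\|\lesssim\uu\|A\|\|Q\|$.
Substitution into \eqref{eq:split}, together with \eqref{eq:aux}, proves
\eqref{eq:post}.

For \eqref{eq:prior}, write $Q=Q_\star W+Y$, where $Q_\star W=ZR^{-1}$ and
$Y=\Delta ZR^{-1}$. By \eqref{eq:p2} and \eqref{eq:aux},
\[
 \|W\|=\|A^{1/2}(Q-Y)\|\le1.04+2.42\sqrt n\varepsilon\tau\le1.1 .
\]
The bound on $\|d_{kj}\|$ gives $\|Y\|\le2.42n^{3/2}\uu\tau\|Q\|\le0.025\|Q\|$.
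Therefore $\|Q\|\le1.2\|Q_\star\|$, and
\[
 \|P\|\le\|AQ_\star W\|+\|AY\|+\|G\|
 \lesssim\|AQ_\star\|+\uu\tau\|A\|\|Q_\star\| .
\]
Inserting these estimates in \eqref{eq:post} completes the proof.
\end{proof}

The a posteriori form of \eqref{eq:old} in \cite{IY} is at least of order
$\uu\|A\|\|Q\|^2\kappa(A^{1/2}Z)$. Since $\|P\|\lesssim\|A\|^{1/2}$ by
\eqref{eq:n1}, inequality \eqref{eq:post} improves that form as well, up to factors
depending on the dimensions.

If $\uu\chi\tau\le1$, as is the case whenever \eqref{eq:old} applies, then
\eqref{eq:prior} reduces to $\uu(\chi+\omega\tau)$. In that regime MGS-HA has the
conjectured behavior on ranges with moderate $\omega$. In the accuracy tests of
\cite{IY}, before the data are rounded, the range of $Z$ is the invariant subspace
belonging to 20 consecutive eigenvalues out of 100 geometrically spaced ones, and
$\kappa(A)\le10^{14}$. For such data $\omega=\kappa(A)^{19/198}<23$. So the factor
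that can be as large as $\kappa(A)^{1/2}$ is small for these test matrices.

\subsection{Analysis of MGS-HP}
MGS-HP can be regarded as MGS-HA with a less accurate MV. It remains to determine
that accuracy.

\begin{theorem}\label{thm:hp}
Let the products $x_j^{(0)}=\fl(Az_j)$ satisfy \eqref{eq:mv}, and suppose that
\[
 \Phi:=n(\eta+6\sqrt n\,\varepsilon)\tau\le1/125 .
\]
Then MGS-HP does not break down, its representation error satisfies the bound of
Theorem~\ref{thm:main}, and $\|Q^\T AQ-I_n\|_\F\le4\Phi$. For the ordinary MV, this
gives \eqref{eq:old} when its right-hand side is below an absolute constant.
\end{theorem}

\begin{proof}
Put $\eta'=1.04\sqrt n(\eta+6\sqrt n\varepsilon)\tau$. Then
$\sqrt n\eta'+n\varepsilon\tau\le1.21\Phi\le0.01$, so \eqref{eq:H} holds with $\eta'$
in place of $\eta$. We prove by induction that
\begin{equation}\label{eq:ind}
 w_j\ne0,\qquad\|x_j-Aw_j\|_*\le\eta'\|w_j\|_A .
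\end{equation}
Assume this for all indices below $j$. Then Theorem~\ref{thm:main} applies to the
first $j-1$ columns, and Lemma~\ref{lem:proj} applies to column $j$, both with
$\eta'$. In particular $w_j\ne0$.

For $k\le j$ we have
\[
 \Bigl\|\sum_{i<k}r_{ik}q_i\Bigr\|_A
 =\Bigl\|z_k-w_k+\sum_{i<k}d_{ik}\Bigr\|_A\le2.07\nu_k .
\]
By \eqref{eq:aux} for the first $j-1$ columns,
$\sum_{i<k}|r_{ik}|\le2.2\sqrt n\nu_k$. The computed $x_k$ satisfies
\[
 x_k=x_k^{(0)}-\sum_{i<k}r_{ik}p_i+\Delta y_k,\qquad
 |\Delta y_k|\le\gamma_n\Bigl(|x_k^{(0)}|+\sum_{i<k}|r_{ik}||p_i|\Bigr).
\]
Therefore
$\|\Delta y_k\|_*\le\varepsilon(1.01+1.03\cdot2.2\sqrt n)\nu_k
\le3.3\sqrt n\varepsilon\nu_k$.

For this induction step only, normalize column $j$ in exact arithmetic by
$r_{jj}=\|w_j\|_A$, $q_j=w_j/r_{jj}$ and $p_j=x_j/r_{jj}$. Let
$\Delta x_k=r_{kk}p_k-x_k$. Then $\Delta x_j=0$, and for $k<j$ we have
$\|\Delta x_k\|_*\le\uu\mu(1+\eta')\|w_k\|_A\le0.22\varepsilon\nu_k$. Since
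$Q_jR_j=Z_j+\Delta Z_j$, the $k$th column of $H=(P_j-AQ_j)R_j$ is
\[
 (x_k^{(0)}-Az_k)+\Delta y_k+\Delta x_k-A\Delta z_k .
\]
Its dual norm is at most $(\eta+6\sqrt n\varepsilon)\nu_k$. Using \eqref{eq:p3} and
$\|q_j\|_A=1$, we obtain
\[
 \frac{\|x_j-Aw_j\|_*}{\|w_j\|_A}=\|HR_j^{-1}e_j\|_*
 \le\|A^{-1/2}HN_j^{-1}\|\,\|N_jR_j^{-1}e_j\|\le\eta' .
\]
This proves \eqref{eq:ind}. Theorem~\ref{thm:main} now bounds the loss by
$2\sqrt n\eta'+8n\varepsilon\tau\le(2.08+8/6)\Phi\le4\Phi$. The last assertion
follows from \eqref{eq:eta} and $n\le m$.
\end{proof}

\section{Examples attaining the bounds}\label{sec:ex}
In this section we use binary floating-point arithmetic with $t$ significant bits and
rounding to nearest, so that $\uu=2^{-t}$. The MV is the ordinary one. Products and
sums are rounded separately, and sums are accumulated from left to right. A breakdown
counts as an infinite loss of $A$-orthogonality. The floating-point numbers in
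$[1,2]$ are the multiples of $2\uu$, and those in $[2,4]$ are the multiples of
$4\uu$. All computations below can be traced by hand.

Let $\delta$ and $\xi$ be powers of two with $4\uu\le\delta^2\le1/64$ and
$\xi\le\delta$. All three examples use the floating-point matrix
\[
 A={\rm diag}(B,\,3B,\,1)\in\mathbb R^{5\times5},\qquad
 B=\begin{pmatrix}1&-1\\-1&1+\delta^2\end{pmatrix}.
\]
Since $\det B=\delta^2$ and $2\le\|B\|\le2+\delta^2$, the matrix $A$ is spd and
\begin{equation}\label{eq:kA}
 \kappa(A)=3\|B\|^2/\delta^2\le13/\delta^2 .
\end{equation}
Put $a=e_1+e_2$ and $b=e_3+e_4$, so that $Aa=\delta^2e_2$ and $Ab=3\delta^2e_4$. The
vectors $e_1,a,e_3,b,e_5$ are mutually $A$-orthogonal, with $A$-norms
$1,\delta,\sqrt3,\sqrt3\delta,1$. In each example we will check that
\begin{equation}\label{eq:kZ}
 \|A^{1/2}Z\|_\F\le5\delta,\qquad\sigma_{\min}(A^{1/2}Z)\ge\xi/3,
 \quad\text{and hence}\quad\kappa(A^{1/2}Z)\le15\delta/\xi .
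\end{equation}
For the second inequality it suffices to show that $\|Z\alpha\|_A=1$ implies
$\|\alpha\|\le3/\xi$.

\subsection{Example I: the second term for MGS-HA}
Let $\xi\ge\uu$ and
\[
 Z=[\,\delta(e_1+e_3),\ \ a,\ \ a+2\uu e_1+\xi e_5\,].
\]
Here $\|A^{1/2}Z\|_\F^2=6\delta^2+4\uu^2+\xi^2\le9\delta^2$. If $\|Z\alpha\|_A=1$,
the components along $e_3$, $a$ and $e_5$ give $|\alpha_1|\le1/(\sqrt3\delta)$,
$|\alpha_2+\alpha_3|\le1/\delta$ and $|\alpha_3|\le1/\xi$. Thus \eqref{eq:kZ} holds.

MGS-HA processes the first two columns without error:
\[
 q_1=\tfrac12(e_1+e_3),\quad p_1=\tfrac12(1,-1,3,-3,0)^\T,\quad r_{12}=0,\quad
 q_2=a/\delta,\quad p_2=\delta e_2 .
\]
For the third column, $r_{13}=\uu$ exactly. The first entry of $z_3-r_{13}q_1$ is
$1+3\uu/2$, which is rounded to $1+2\uu$. Hence
\[
 z_3^{(1)}=(1+2\uu,\,1,\,-\uu/2,\,0,\,\xi)^\T,\qquad r_{23}=\delta,\qquad
 w_3=(2\uu,\,0,\,-\uu/2,\,0,\,\xi)^\T .
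\]
The product $Aw_3$ is computed exactly, and
$r_{33}\le(1+\uu)^2(19\uu^2/4+\xi^2)^{1/2}\le2.42\xi$. The nonzero entries of $w_3$
are signed powers of two, so $q_3=\fl(1/r_{33})\,w_3$. Since $q_1^\T Aw_3=\uu/4$, we
obtain
\begin{equation}\label{eq:ex1}
 q_1^\T Aq_3=\frac{\uu}{4}\,\fl(1/r_{33})\ge\frac{\uu}{10\,\xi}.
\end{equation}

\begin{corollary}\label{cor:false}
Conjecture 1 of \cite{IY} is false, even if $\mathcal O(m^{3/2})$ is replaced by an
arbitrary function of $m$ and $n$.
\end{corollary}

\begin{proof}
For small $\uu$, take $\xi=\uu$ and a power of two
$\delta\in[\uu^{1/3},2\uu^{1/3})$. By \eqref{eq:kA} and \eqref{eq:kZ},
$\uu(\kappa(A)+\kappa(A^{1/2}Z))\le43\uu^{1/3}$, which tends to zero with $\uu$. By
\eqref{eq:ex1} the loss is at least $1/10$, while $m=5$ and $n=3$ are fixed.
\end{proof}

In IEEE double precision, the choice $\delta=2^{-17}$ and $\xi=2^{-53}$ gives a loss
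of at least $0.1$, although $\uu(\kappa(A)+\kappa(A^{1/2}Z))<1.4\cdot10^{-4}$. Every
MV in this example is exact, and so is every $r_{ij}$ with $i<j$. The loss is caused
by a single rounding in a vector update. It does not depend on the order of summation
or on the use of fused multiply-add operations.

\subsection{Example II: the first term for MGS-HA, and MGS-naive}
Put $h=\uu/(2\delta^2)$ and $y=1+h$. Then $h$ is a power of two with
$32\uu\le h\le1/8$. For every floating-point number $c\in[1,y]$,
\begin{equation}\label{eq:fact}
 \fl\bigl(A(ca)\bigr)=\delta^2e_2 .
\end{equation}
Indeed, $(1+\delta^2)c=(c+\delta^2)+\delta^2(c-1)$. The first summand is a
floating-point number in $[1,2]$ and the second lies in $[0,\uu/2]$. So the product
is rounded to $c+\delta^2$, and the remaining operations are exact.

Let $\xi\ge\delta h$ and
\[
 Z=[\,ya,\ \ a+\xi e_5\,].
\]
We have $\|A^{1/2}Z\|_\F^2\le4\delta^2$. If $\|Z\alpha\|_A=1$, then
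$|y\alpha_1+\alpha_2|\le1/\delta$ and $|\alpha_2|\le1/\xi$. Thus \eqref{eq:kZ} holds.

By \eqref{eq:fact}, all three implementations compute $r_{11}=\delta\,\fl(\sqrt y)$
and $q_1=(c/\delta)a$, where $c=\fl(y/\fl(\sqrt y))$. Monotonicity of rounding gives
$c\le y$. Also
\[
 c\ge(1-2\uu)\sqrt y\ge1+0.48h-2.2\uu\ge1+0.4h .
\]
Consequently,
\begin{equation}\label{eq:ex2a}
 q_1^\T Aq_1-1=c^2-1\ge0.4\,\uu/\delta^2 .
\end{equation}

We continue with MGS-naive. Its second MV gives $p_1=\delta e_2$, again by
\eqref{eq:fact}. Then $r_{12}=\delta$ and $w_2=(1-c)a+\xi e_5$, both without
rounding. Next, $x_2=(1-c)(\delta^2+\theta)e_2+\xi e_5$ with
$|\theta|\le\uu(1+\delta^2)\le0.26\delta^2$. Therefore
\[
 0<r_{22}\le(1+\uu)^2(1.26\,\delta^2h^2+\xi^2)^{1/2}\le1.6\xi ,
\]
and MGS-naive has
\begin{equation}\label{eq:ex2b}
 |q_1^\T Aq_2|=c\delta\,\bigl|\fl\bigl((1-c)/r_{22}\bigr)\bigr|
 \ge\frac{\delta h}{5\xi}=\frac{\uu}{10\,\delta\xi}.
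\end{equation}

\subsection{Example III: MGS-HP}
Keep $h$, $y$ and the assumption $\xi\ge\delta h$. Put $v=3a-b$ and
$f=A(a+b)=\delta^2(e_2+3e_4)$, and let
\[
 Z=[\,a+b,\ \ ya+b+\xi e_5,\ \ v\,].
\]
The vectors $a+b$, $v$, $e_5$ are $A$-orthogonal with $A$-norms $2\delta$,
$\sqrt{12}\delta$, $1$, and
\[
 z_2=(1+h/4)(a+b)+(h/4)v+\xi e_5 .
\]
Thus $\|A^{1/2}Z\|_\F^2\le22\delta^2$. If $\|Z\alpha\|_A=1$, then
$|\alpha_2|\le1/\xi$, $|\alpha_1|\le1.6/\xi$ and $|\alpha_3|\le0.4/\xi$. So
\eqref{eq:kZ} holds.

By \eqref{eq:fact}, the computed product $AZ$ is $[\,f,\ f+\xi e_5,\ Av\,]$. From this
point on, MGS-HP makes no rounding error until the last normalization. It computes
\begin{gather*}
 r_{11}=2\delta,\qquad q_1=\frac{a+b}{2\delta},\qquad p_1=\frac f{2\delta},\qquad
 r_{12}=2\delta(1+h/4),\\
 w_2=\frac h4v+\xi e_5,\qquad x_2=-\frac h4f+\xi e_5 .
\end{gather*}
Since $f^\T v=0$, we get $r_{22}=\xi$ and $r_{13}=r_{23}=0$. Therefore
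\[
 q_2=\frac h{4\xi}v+e_5,\qquad w_3=v,\qquad r_{33}=\fl(\sqrt{12}\,\delta),\qquad
 q_3=\fl(3/r_{33})\,a-\fl(1/r_{33})\,b .
\]
It follows that
\begin{equation}\label{eq:ex3}
 q_2^\T Aq_3\ge\frac h{4\xi}\cdot\frac{12\delta^2(1-\uu)}{r_{33}}
 \ge0.8\,\frac{\delta h}{\xi}=0.4\,\frac{\uu}{\delta\xi}.
\end{equation}

\subsection{Worst-case loss of $A$-orthogonality}
\begin{theorem}\label{thm:lower}
In the arithmetic of this section, let $n\ge3$, $m\ge n+3$, $K_A\ge1000$ and
$K_Z\ge15$. Consider the supremum of $\|Q^\T AQ-I_n\|$ over all floating-point inputs
of these dimensions with $\kappa(A)\le K_A$ and $\kappa(A^{1/2}Z)\le K_Z$.
\begin{enumerate}
\item[(a)] If $\uu(K_A+K_A^{1/2}K_Z)\le1$, the supremum for MGS-HA is at least
$\uu(K_A+K_A^{1/2}K_Z)/2500$.
\item[(b)] If $\uu K_AK_Z\le1$, the suprema for MGS-naive and for MGS-HP are at least
$\uu K_AK_Z/16000$.
\end{enumerate}
\end{theorem}

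\begin{proof}
Let $\delta$ be the smallest power of two with $13/\delta^2\le K_A$, and let $K$ be
the largest power of two with $15K\le K_Z$. Then $4\uu\le\delta^2\le1/64$,
$\delta^{-2}>K_A/52$, $K\ge1$ and $K>K_Z/30$.

To reach the dimensions $m$ and $n$, replace $A$ by ${\rm diag}(A,I_{m-5})$, extend
the columns of $Z$ by zeros, and append columns $\delta e_6,\delta e_7,\dots$. The
computation on the original columns is unchanged, and so is $\kappa(A)$. The new
singular values of $A^{1/2}Z$ equal $\delta\in[\xi/3,5\delta]$, so the bound
$\kappa(A^{1/2}Z)\le15\delta/\xi$ persists.

For (a), take $\xi=\delta/K$ in Example I. The hypothesis gives $\xi\ge\uu$, and by
\eqref{eq:ex1} the loss is at least $\uu K/(10\delta)\ge\uu K_A^{1/2}K_Z/2200$.
Example II with $\xi=\delta$ gives, by \eqref{eq:ex2a}, a loss of at least
$\uu K_A/130$. The larger of these two numbers is at least the stated bound.

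For (b), take $\xi=\delta/K$ in Examples II and III. The hypothesis gives
$\xi\ge\delta h$. By \eqref{eq:ex2b} and \eqref{eq:ex3}, the loss is at least
$\uu K/(10\delta^2)\ge\uu K_AK_Z/15600$.
\end{proof}

For fixed dimensions, these lower bounds match Corollary~\ref{cor:ord} for MGS-HA,
Theorem~\ref{thm:hp} for MGS-HP, and the known bound \eqref{eq:old} for MGS-naive,
wherever those upper bounds apply.

\section{Conclusions}\label{sec:concl}
Up to factors depending on the dimensions, and in the ranges stated above, the
worst-case loss of $A$-orthogonality is
\[
 \uu\bigl(\kappa(A)+\kappa(A)^{1/2}\kappa(A^{1/2}Z)\bigr)\ \text{ for MGS-HA},
\]
and $\uu\kappa(A)\kappa(A^{1/2}Z)$ for MGS-HP and MGS-naive. Thus MGS-HA, which needs
half as many MV as MGS-naive, is also more accurate in the worst case when both
condition numbers are large. The reason is that its MV errors are not amplified by
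$\kappa(A^{1/2}Z)$. The errors of its vector operations are amplified, and this is
why the conjectured additive bound fails. That dependence on the condition numbers is
recovered if the vector operations use one and a half times as many digits as the MV.

We have not determined the optimal dependence on $m$ and $n$, nor whether the last
term of \eqref{eq:prior} is necessary.

\end{document}
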